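# Following Any Equilibrium Dynamics Costs $d^{1/6}$ Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lifting the Langevin diffusion to third order evades the known lower bound for the second-order diffusion, and higher lifts have been conjectured to reduce the exponent of the dimension further. We give a lower bound that no change of dynamics evades. An algorithm receives an exact sample from a $d$-dimensional log-concave distribution of condition number $2$. It must output a curve that travels a distance of order $\sqrt d$, at a speed of the same order, and whose law at each time is within $\varepsilon$ of the target in Wasserstein distance. We prove that, up to logarithmic factors,
$$\min\{d^{1/6}/\varepsilon^{1/3},\ d^{1/4}\}$$
gradient queries are necessary and sufficient. In total variation the answer is $d^{1/4}$. The lower bound persists under any fixed order of smoothness, with derivative queries of that order. If a query reveals the potential along an entire line, which subsumes exact line integration, then $\min\{d^{1/8}/\varepsilon^{1/4},d^{1/6}\}$ queries remain necessary up to logarithmic factors.

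## 1 Introduction

Most gradient-based Markov chain Monte Carlo algorithms are designed in two stages. One first chooses a continuous-time process that preserves the target $\pi^*\propto e^{-U}$, and then constructs a numerical scheme that stays close to it. For strongly convex and smooth potentials on $\mathbb R^d$, improvements at both stages have steadily lowered the dependence of the cost on $d$.

The lower bounds for this approach fix the first stage. Cao, Lu and Wang [2] showed that $N$ gradient queries cannot approximate the second-order Langevin diffusion with strong error below order $\sqrt d\,N^{-3/2}$. This matches the $d^{1/3}/\varepsilon^{2/3}$ method of Shen and Lee [3]. Mou, Ma, Wainwright, Bartlett and Jordan [1] went around this bound. They passed to a third-order diffusion, integrated $\nabla U$ exactly along straight lines, and obtained $d^{1/4}/\varepsilon^{1/2}$. They also conjectured that dynamics of higher order would lower the exponent again, a direction pursued under additional hypotheses in [4, 5]. Strong-error bounds can also be avoided by approximating in law rather than pathwise [6].

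This raises the question of whether anything remains of the lower bound when the designer may choose the dynamics and the coupling freely. *How many queries does it take to move across the target while staying in equilibrium, by any means at all?*

Existing results do not answer this question. A single sample can be drawn to constant accuracy with $d^{o(1)}$ queries [10], and the best lower bound we know for that task is $\exp(\Omega(\log^{1/3}d))$ [11], improving on [12]. Chevallier [13] proved an $\Omega(\sqrt d)$ bound for a class of piecewise deterministic samplers whose flow does not depend on the target, and showed how to break it. The lower bounds of [9] concern two specific schemes. Among recent methods built on Hamiltonian dynamics, smoothed Picard HMC has complexity $\tilde O(d^{1/6}/\varepsilon^{1/3})$ [7], and the proximal bouncy particle sampler has complexity $\tilde O(d^{1/4})$ from a warm start [8].

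Our main result is that the minimum of these last two expressions is the answer, up to logarithms. The lower bound assumes nothing about the order of the dynamics, its Markov property, its auxiliary variables or its dependence on $U$. We also prove a polynomial lower bound for an oracle much stronger than the line integrals of [1]. Hence no hierarchy of lifts can drive the exponent to zero as long as its trajectories are to be followed. To our knowledge, these are the first polynomial lower bounds of this generality.

For the matching upper bound, we modify the position and momentum updates of [1] by thickening the line of integration with Gaussian noise. With the variance profile of a Brownian bridge, the scheme has order three in Wasserstein distance, and each step needs only polylogarithmically many gradients.

Several ingredients come from earlier work. Zhou and Suzuki [11] use Gaussian random potentials, an energy test, a second moment estimate and sequential Gaussian conditioning, and our lower bound has the same outline. Passing to a planted model is a standard device [15]. The main new step is a localization estimate, Lemma 3, which limits what any combination of queries can reveal away from the query locations. Gaussian smoothing, and the principle that centered noise has only a second-order effect in Wasserstein distance, are central to [7]. The trajectory in [7] follows a smoothed law rather than $\pi^*$, so we need a different scheme and analysis. Our $d^{1/4}$ upper bound is an adaptation of the half-turn process of [8], which builds on the boomerang sampler [14].

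Section 2 formulates the problem, and Section 3 states the results. Section 4 contains the proofs, apart from four lemmas proved in the appendices. Section 5 discusses what remains open.

## 2 Background and problem formulation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a tensor, and $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. The standard Gaussian measure on $\mathbb R^d$ is $\gamma$, and $\mathcal W_2$ is the Wasserstein-2 distance.

### 2.1 Potentials and oracles

Let $\mathcal U$ be the class of $C^2$ potentials on $\mathbb R^d$ satisfying
$$\nabla U(0)=0,\qquad \tfrac34 I\preceq\nabla^2U\preceq LI,\qquad L=\tfrac32 .$$
For an integer $\alpha\ge2$, let $\mathcal U_\alpha$ consist of the smooth $U\in\mathcal U$ with $\|\nabla^kU\|\le1$ for $3\le k\le\alpha$. This is the type of high-order smoothness assumed in [1]. We consider three kinds of queries.

- A *gradient query* returns $\nabla U(x)$.
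- A *point query* returns $U(x),\nabla U(x),\dots,\nabla^\alpha U(x)$.
- A *line query* returns the same derivatives at every point of a chosen affine line.

One line query determines the integral $\int_0^\eta\nabla U(\theta+tp)\,dt$ used in each step of [1]. Algorithms may be adaptive and randomized, and may perform arbitrary measurable computations between queries.

### 2.2 Trajectory samplers

A *trajectory sampler* with budget $N$ receives a sample $\theta^\circ\sim\pi^*$, makes at most $N$ queries, and outputs a continuous curve $(\hat\theta_t)_{0\le t\le1}$. The free sample removes initialization from the problem. The sampler is *$\varepsilon$-accurate* if
$$\mathcal W_2(\mathrm{Law}(\hat\theta_t),\pi^*)\le\varepsilon\qquad\text{for all }t\in[0,1].$$

A constant curve is perfectly accurate, so we must also require motion. For $B\ge1$, a random curve is *$B$-ballistic* if it is absolutely continuous and
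$$\mathbb E\int_0^1\Big|\frac{d\hat\theta_t}{dt}\Big|^2dt\le B^2d,\qquad \mathbb P\Big(|\hat\theta_1-\hat\theta_0|\ge\frac{\sqrt d}B\Big)\ge\frac1B. \tag{1}$$
It is *$B$-diffusive* if it spreads at least as fast as Brownian motion, in the sense that
$$\mathbb E\,|\hat\theta_t-\hat\theta_s|^{-2}\le\frac B{d\,|t-s|}\qquad\text{for all }s\ne t. \tag{2}$$
A sampler has one of these properties on a class of potentials if its output has it for every $U$ in the class.

### 2.3 The Langevin hierarchy

Consider a stationary process with $d\theta_t=p_t\,dt$, $p_t\sim\gamma$ and $\|p_t-p_0\|_2=O(\sqrt{td})$ for $t\le1$. Then $\theta_T-\theta_0=Tp_0+O(T^{3/2}\sqrt d)$ in $L^2$. For a small constant $T$, the curve $t\mapsto\theta_{Tt}$ is therefore ballistic with a constant $B$. This covers Hamiltonian flow and the Langevin dynamics of every fixed order at least two with dimension-free coefficients.

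The analysis in [1] interpolates the iterates by a curve that depends on $U$ only through the line integrals. It bounds the distance from this curve to the stationary diffusion at every time. Started in equilibrium, that scheme is thus a ballistic, $\varepsilon$-accurate trajectory sampler using $O(d^{1/4}/\varepsilon^{1/2})$ line queries.

## 3 Main results

The rates are expressed through
$$\mathsf N_1(\varepsilon)=\min\Big\{\frac{d^{1/6}}{\varepsilon^{1/3}},\,d^{1/4}\Big\},\qquad \mathsf N_2(\varepsilon)=\min\Big\{\frac{d^{1/8}}{\varepsilon^{1/4}},\,d^{1/6}\Big\}.$$

### 3.1 Lower bounds for arbitrary dynamics

**Theorem 1.** *Fix $\alpha\ge2$ and $B\ge1$. There are $c>0$ and $d_0$, depending only on $(\alpha,B)$, such that the following holds for $d\ge d_0$ and $\varepsilon\in[0,1]$. Consider a trajectory sampler that is $\varepsilon$-accurate on $\mathcal U_\alpha$ and uses $N$ point queries ($q=1$) or $N$ line queries ($q=2$).*

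*(a) If it is $B$-ballistic on $\mathcal U_\alpha$, then $N\ge c\,\mathsf N_q(\varepsilon)/\log^5d$.*

*(b) If it is $B$-diffusive on $\mathcal U_\alpha$, then $N\ge c\,\mathsf N_q(\varepsilon)^2/\log^{11}d$.*

*Both bounds hold with $\mathsf N_q(0)$ if $\varepsilon$-accuracy is replaced by $\sup_t\mathrm{TV}(\mathrm{Law}(\hat\theta_t),\pi^*)\le c$.*

We add three remarks.

- Only one-time marginals are required to be accurate. The bounds therefore apply to approximation in law as well as to strong approximation.
- For constant $\varepsilon$, the line-query bound is the square root of the complexity in [1].
- For point queries, part (b) gives $\min\{d^{1/3}/\varepsilon^{2/3},d^{1/2}\}$. Together with Theorem 2, this shows that ballistic motion is polynomially cheaper than every form of diffusive motion.

The motivation for higher lifts is that smoother trajectories should admit schemes of higher order. Theorem 1 limits this mechanism even for schemes that return only grid values.

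**Corollary 1.** *For each $d$ and $U\in\mathcal U_\alpha$, let $(\theta_t)$ be a $B$-ballistic process with marginals $\pi^*$, $C^4$ paths, and $\sup_t\|d^4\theta_t/dt^4\|_2\le B\sqrt d$. Fix $s>3$. No algorithm using $K\,\mathrm{polylog}(dK)$ point queries can, for all $d$, $K$ and $U$, return points $\hat\theta_0,\dots,\hat\theta_K$ that admit a coupling with $\max_k\|\hat\theta_k-\theta_{k/K}\|_2\le B\sqrt d\,K^{-s}$.*

### 3.2 Matching algorithms under gradient access

Both algorithms start from $(\theta^\circ,p)$ with an independent $p\sim\gamma$. They take $K$ steps of size $\eta=T/K$, where $T\le1$ is a small universal constant. The resulting curve on $[0,T]$ is rescaled to $[0,1]$. Put $\sigma=\eta/2$ and $\delta=L\sigma^2$. A step from $(\theta,p)$ begins by computing
$$y=\theta+\sigma p,\qquad g=\nabla U(y),\qquad u=p-\sigma g,\qquad \bar y=y-\sigma^2g. \tag{3}$$
Note that $\theta=\bar y-\sigma u$. Define $F(z)=\sigma\big(g-\nabla U(\bar y-\sigma z)\big)$.

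The first algorithm uses a symmetric quadrature rule with nodes $s_j\in(-1,1)$ and weights $w_j>0$ such that
$$\sum_jw_j=2,\qquad \sup_{k\in\mathbb N}\Big|\sum_jw_js_j^k-\int_{-1}^1s^k\,ds\Big|\le\delta. \tag{4}$$
Appendix B.1 gives such a rule with $O(\log^2(1/\delta))$ nodes. Write $c_j=(1-s_j^2)^{1/2}$.

**Algorithm 1 (thickened line integral).** Draw independent $\xi_j\sim\gamma$ and set
$$\Delta U=\sigma\sum_jw_j\nabla U\big(\theta+\sigma(1+s_j)u+\sigma c_j\xi_j\big).$$
Output the arc $t\mapsto\theta+tp-\frac{t^2}{2\eta}\Delta U$ for $0\le t\le\eta$. Move to $\theta'=\theta+\eta p-\frac\eta2\Delta U$ and $p'=p-\Delta U$.

In expectation, $\Delta U$ is a quadrature for $\int_0^\eta\nabla U(\theta+tu+\sqrt{t(\eta-t)}\,\xi)\,dt$ with $\xi\sim\gamma$.

**Algorithm 2 (half-turn, after [8]).** Let $u_0=u$ and draw $v_0\sim\gamma$. For angles $0\le\phi\le\pi$, evolve $\dot u=v$ and $\dot v=-u$. At the points of a Poisson process of rate $\Lambda$, reflect $v$ in the hyperplane $F(u)^\perp$ with probability $\min\{1,\langle F(u),v\rangle_+/\Lambda\}$. Output the arc $t\mapsto\bar y-\sigma u_{\pi t/\eta}$. Move to $\theta'=\bar y-\sigma u_\pi$ and $p'=-u_\pi-\sigma g$. Over the whole run, ignore all Poisson points after the first $\lceil2\pi\Lambda K\rceil$.

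**Theorem 2.** *There are universal constants $B,C,T$ such that, for large $d$ and all $\varepsilon\in(0,1]$, the following samplers are $B$-ballistic and $\varepsilon$-accurate on $\mathcal U$.*

*(a) Algorithm 1 with $K=\lceil Cd^{1/6}\varepsilon^{-1/3}\rceil$. It uses $O(d^{1/6}\varepsilon^{-1/3}\log^2(d/\varepsilon))$ gradient queries.*

*(b) Algorithm 2 with $K=\lceil d^{1/4}\rceil$ and $\Lambda=C\log(d/\varepsilon)$. It uses $O(d^{1/4}\log(d/\varepsilon))$ gradient queries. Its marginals are also within $\varepsilon$ of $\pi^*$ in total variation.*

Thus the complexity of ballistic motion is $\mathsf N_1(\varepsilon)$ up to powers of $\log(d/\varepsilon)$. It is the same for gradient queries on $\mathcal U$ as for point queries on any $\mathcal U_\alpha$.

## 4 Proofs

For the lower bound, we add a weak random field with a short correlation length to a quadratic potential. Samples from the target lie where this field is unusually negative. An algorithm can find such points only near its queries, so a moving curve must be accompanied by many queries.

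In Sections 4.1–4.3 and Appendix A, constants depend only on $(\alpha,B)$, and $d$ is large. All $o(1)$ terms are uniform in $\varepsilon$ and in the algorithm. In the total variation case we set $\varepsilon=0$.

### 4.1 A family of hard potentials

Let $\lambda=\log d$ and $n=\lceil\log_2d\rceil$, and set
$$\omega=\frac{\mathsf N_q(\varepsilon)}{\lambda^2},\qquad \ell=\frac{\sqrt d}\omega,\qquad \rho=\frac{\sqrt d}{\omega^q},\qquad a=\frac\rho{\omega\lambda^2},\qquad b=\frac{\rho^2}\lambda .$$
The field will have correlation length $\ell$ and standard deviation $a$. It will be cut off at height $b$ and confined to a shell of width of order $\rho$. Since $\mathsf N_q=\min\{(\sqrt d/\varepsilon)^{1/(q+2)},(\sqrt d)^{1/(q+1)}\}$, we have
$$d^{1/9}\le\omega\le\rho\le\ell,\qquad \lambda^4\le a^2\le\frac d{\omega^4},\qquad \frac{a^2}b=o(1),\qquad \frac{\rho\varepsilon}{a^2}\le\lambda^{-2}. \tag{5}$$

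Let $G$ be the centered Gaussian field on $\mathbb R^{d+1}$ with covariance $k_v(v')=e^{-|v-v'|^2/2}$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define
$$\varsigma(x)=\frac{|x|^2-d}{\rho\sqrt d},\qquad \Phi(x)=\Big(\frac x\ell,\ \Big(\frac{\varsigma(x)}4\Big)^n\Big),\qquad W=a\,G\circ\Phi,$$
$$V=\chi(\varsigma)\,\chi(W/b)\,W,\qquad U(x)=\tfrac12|x|^2+V(x).$$
The function $V$ is bounded, is supported in the shell $S=\{|\varsigma|\le2\}$, and lies pointwise between $0$ and $W$. The last coordinate of $\Phi$ is tiny on $S$ and grows quickly outside it. Its role is to prevent a line query from learning about distant parts of $S$ by analytic continuation.

**Lemma 1.** *There is an event $\mathcal E$, determined by $G$ and of probability $1-o(1)$, on which $U\in\mathcal U_\alpha$ and $V$ is $\rho$-Lipschitz.*

Let $\mathbb P$ be the law of $(G,\theta^\circ)$ when $\theta^\circ$ is drawn from the target determined by $G$. Let $\mathbb Q$ be the *planted* law, under which $\theta^\circ\sim\gamma$ and
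$$G=G_0-a\,k_{\Phi(\theta^\circ)},$$
where $G_0$ is a copy of the centered field independent of $\theta^\circ$.

**Lemma 2.** *We have $\mathrm{TV}(\mathbb P,\mathbb Q)=o(1)$ and $\mathbb P\big(V(\theta^\circ)>-\frac34a^2\big)=o(1)$.*

See Appendices A.1 and A.2 for the proofs.

### 4.2 A key auxiliary result

Run a sampler with budget $N\le\sqrt d$ on this potential. Its rules are extended arbitrarily to potentials outside $\mathcal U_\alpha$.

We attach *anchors* to its queries. The anchor of a point query is the point itself. For a line query, write the line as $x(t)=x_0+te$ with $|e|=1$ and $x_0\perp e$. Let $t_\pm$ be the two complex roots of $t^2+|x_0|^2-d$. The anchors of the line are the points $x(\operatorname{Re}t_\pm)$.

Let $\mathcal A$ list all anchors, with multiplicity, together with $\theta^\circ$. It has at most $2N+1$ entries. Put $R=\lambda^3\ell$ and $\varphi(x)=\min\{1,R^2/|x|^2\}$. Call a point $y$ *explored* if
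$$\sum_{x\in\mathcal A}\varphi(y-x)\ge1 .$$
Let $\tau$ be uniform on $[0,1]$ and independent of everything else.

**Proposition 1.** *We have $\mathbb P\big(\mathcal E,\ \hat\theta_\tau\text{ is unexplored},\ V(\hat\theta_\tau)\le-\frac12a^2\big)=o(1)$.*

The proof rests on a deterministic estimate. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$. The first $j$ answers are determined by the derivatives of $G$ of order at most $\alpha$ on the $\Phi$-images of the first $j$ queried sets. Let $\Pi_j$ be the orthogonal projection in $\mathcal H$ onto the closed span of the representers of these linear functionals.

**Lemma 3 (localization).** *If $y\in S$ and $\sum_{x\in\mathcal A}R^2/|y-x|^2\le4$, then $\|\Pi_Nk_{\Phi(y)}\|_{\mathcal H}\le1/d$.*

This does not follow from the decay of the covariance alone, since clustered queries can be combined with arbitrarily large coefficients. The proof is in Appendix A.3.

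*Proof of Proposition 1.* By Lemma 2 we may work under $\mathbb Q$. Let $\mathcal F_0$ be generated by $\theta^\circ$, $\tau$ and the random seed. Let $\mathcal F_j$ add the derivatives of $G_0$ corresponding to the first $j$ queries. These determine the first $j$ answers, so $\Pi_j$ is $\mathcal F_{j-1}$-measurable.

Conditioning a Gaussian field on linear functionals leaves it Gaussian. By induction, the field $G_0$ given $\mathcal F_j$ is Gaussian with covariance $\langle(I-\Pi_j)k_v,k_{v'}\rangle_{\mathcal H}$. For fixed $v$, the martingale $M_j(v)=\mathbb E_{\mathbb Q}[G_0(v)\mid\mathcal F_j]$ therefore has conditionally Gaussian increments, with predictable variation $\|\Pi_jk_v\|_{\mathcal H}^2$. It follows that
$$\exp\big(-d^2M_N(v)-\tfrac12d^4\|\Pi_Nk_v\|_{\mathcal H}^2\big)$$
has mean one, and Markov's inequality gives
$$\mathbb Q\big(M_N(v)\le-1,\ \|\Pi_Nk_v\|_{\mathcal H}\le1/d\big)\le e^{-d^2/2}. \tag{6}$$

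Fix a $1/d$-net of $S$, contained in $S$, with $e^{O(d\log d)}$ points. With probability $1-o(1)$, the event in (6) occurs at the $\Phi$-image of no net point. Let $y$ be a net point nearest to $\hat\theta_\tau$, and let $v=\Phi(y)$. Both are $\mathcal F_N$-measurable.

Suppose that the event in the proposition occurs. Then $\hat\theta_\tau\in S$, so $|y-\hat\theta_\tau|\le1/d$. Since $\hat\theta_\tau$ is unexplored, $y$ satisfies the hypothesis of Lemma 3. Hence $M_N(v)>-1$, outside the exceptional event above.

On the other hand, the Lipschitz bound gives $W(y)\le V(y)\le-a^2/2+1$. Also $|y-\theta^\circ|\ge R/2$, so the planted shift at $v$ has size at most $ae^{-\lambda^6/8}\le1$. Therefore $G_0(v)\le-a/2+2$, and
$$G_0(v)-M_N(v)\le-a/2+3 .$$
Given $\mathcal F_N$, the left side is a centered Gaussian of variance at most one. Since $a\to\infty$, this inequality has probability $o(1)$. ∎

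### 4.3 Proofs of the lower bounds

#### 4.3.1 Proof of Theorem 1

We may assume that $N\le\sqrt d$. On $\mathcal E$, couple $\hat\theta_\tau$ with a sample from the target at mean distance at most $\varepsilon$. Lemmas 1 and 2, Markov's inequality and (5) give
$$\mathbb P\big(\mathcal E,\ V(\hat\theta_\tau)>-\tfrac12a^2\big)\le o(1)+4\rho\varepsilon/a^2=o(1).$$
In the total variation case, the bound is $c+o(1)$. In either case, Proposition 1 yields
$$\mathbb P(\mathcal E,\ \hat\theta_\tau\text{ is unexplored})\le c+o(1). \tag{7}$$
We now fix $G\in\mathcal E$ and show that a small budget leaves $\hat\theta_\tau$ unexplored with constant probability.

*Part (a).* Let $s(t)=|\hat\theta_t-\hat\theta_0|$. By the triangle inequality, if $\hat\theta_t$ is explored then $s(t)$ belongs to
$$E=\Big\{s\in\mathbb R:\ \sum_{x\in\mathcal A}\varphi\big(s-|x-\hat\theta_0|\big)\ge1\Big\}.$$
Since $\int_{\mathbb R}\varphi=4R$, the Lebesgue measure of $E$ is at most $4R(2N+1)$. A change of variables gives
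$$\int_0^1\mathbf 1\{\hat\theta_t\text{ unexplored}\}\Big|\frac{d\hat\theta_t}{dt}\Big|dt\ \ge\ \int_0^1\mathbf 1\{s(t)\notin E\}\,s'(t)\,dt\ \ge\ s(1)-4R(2N+1).$$

Suppose that $4R(2N+1)\le\sqrt d/(2B)$. By (1), the left side has expectation at least $\sqrt d/(2B^2)$. The Cauchy–Schwarz inequality and (1) then show that $\hat\theta_\tau$ is unexplored with probability at least $1/(4B^6)$. This contradicts (7) when $c$ is small. Hence
$$2N+1>\frac{\sqrt d}{8BR}=\frac{\mathsf N_q(\varepsilon)}{8B\lambda^5}.$$

*Part (b).* By (2),
$$\mathbb E\iint\varphi(\hat\theta_t-\hat\theta_s)\,ds\,dt\le\iint\min\Big\{1,\frac{BR^2}{d|t-s|}\Big\}ds\,dt\le\beta,\qquad \beta:=\frac{CR^2\lambda}d .$$
Let $J$ be the compact set of times $t$ with $\int_0^1\varphi(\hat\theta_t-\hat\theta_s)\,ds\le2\beta$. Then $\tau\in J$ with probability at least $1/2$.

If $J$ is nonempty and $x$ is any point, choose $t\in J$ minimizing $|\hat\theta_t-x|$. For $s\in J$ we have $|\hat\theta_s-\hat\theta_t|\le2|\hat\theta_s-x|$, and so $\int_J\varphi(\hat\theta_s-x)\,ds\le8\beta$. Summing over $x\in\mathcal A$, we find that the times in $J$ at which the curve is explored have measure at most $8\beta(2N+1)$.

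If this quantity were at most $1/4$, then $\hat\theta_\tau$ would be unexplored with probability at least $1/4$, contradicting (7). Hence $2N+1>1/(32\beta)$, which is of order $\mathsf N_q(\varepsilon)^2/\lambda^{11}$. ∎

#### 4.3.2 Proof of Corollary 1

Choose $3<s'<\min\{s,4\}$, and let $K$ be a multiple of $3$ of order $d^{1/(2s')}$. Interpolate the outputs by cubics on consecutive blocks of three intervals.

By Taylor's formula, the interpolant is within $C\sqrt d\,(K^{-4}+K^{-s})=o(1)$ of $\theta_t$ in $L^2$, uniformly in $t$. Its derivative is within $o(K)=o(\sqrt d)$ of that of $\theta_t$. For large $d$ it is therefore $1$-accurate and $2B$-ballistic. It uses $\tilde O(d^{1/(2s')})$ point queries, and $1/(2s')<1/6$. This contradicts Theorem 1(a). ∎

### 4.4 Proof of Theorem 2

Constants are now universal, and those denoted by $C$ do not depend on $T\le1$. Under $\pi^*$, both $\theta$ and $\nabla U(\theta)$ have $L^4$ norm $O(\sqrt d)$.

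#### 4.4.1 A common structure

Suppose that $(\theta,p)\sim\pi^*\otimes\gamma$, and use the notation (3). Given $y$, the vector $u$ has law
$$\mu\propto e^{-\Psi}\gamma,\qquad \Psi(z)=\sigma\langle g,z\rangle+U(\bar y-\sigma z).$$
The function $\Psi$ is convex. Its gradient is $F$, which is $\delta$-Lipschitz and satisfies $|F(0)|\le\delta\sigma|g|$.

Both algorithms produce a vector $u'$ and then set
$$\theta'=\bar y-\sigma u',\qquad p'=-(u'+\sigma g). \tag{8}$$
If $u'$ has conditional law $\mu$, then $(\theta',-p')$ has the law of $(\theta,p)$. By the symmetry of $\gamma$, so does $(\theta',p')$.

Equation (8) also gives $\theta'-\theta=\sigma(p+p')$. Suppose that every step of a run satisfies
$$\mathbb E|p'-p|\le C\eta\sqrt d. \tag{9}$$
Then the total displacement differs from $T$ times the initial momentum by at most $CT^2\sqrt d$ in expectation. For a small universal $T$ and large $d$, the displacement therefore exceeds $T\sqrt d/4$ with probability at least $2/3$. So (9) implies the second condition in (1).

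#### 4.4.2 Proof of part (a)

In Algorithm 1, the $j$th evaluation point is $\bar y+\sigma(s_ju+c_j\xi_j)$. Hence $\Delta U=2\sigma g-\sum_jw_jF(-s_ju-c_j\xi_j)$. Using the symmetry of the quadrature rule and of $\gamma$ to relabel the terms, we obtain (8) with
$$u'=-u-\sum_jw_jF(s_ju+c_j\xi_j). \tag{10}$$

**Lemma 4.** *Let $\mu\propto e^{-\Psi}\gamma$, where $\Psi$ is convex and $F=\nabla\Psi$ is $\delta$-Lipschitz with $\delta\le1$. Let $m=|F(0)|+\delta\sqrt d$. If $u\sim\mu$ and (4) holds, then the vector (10) satisfies $\mathcal W_2(\mathrm{Law}(u'),\mu)\le C\delta m$.*

The proof is in Appendix B.2. We apply the lemma conditionally on $y$, noting that $\|m\|_2\le C\delta\sqrt d$. It shows that one step moves $\pi^*\otimes\gamma$ by at most $C\eta^4\sqrt d$ in $\mathcal W_2$.

For fixed $(\xi_j)$, the vector $\Delta U$ is a $C\eta$-Lipschitz function of $(\theta,p)$, so the step is $(1+C\eta)$-Lipschitz. Summing the errors over at most $1/\eta$ steps, we find that every iterate is within $C\eta^3\sqrt d$ of $\pi^*\otimes\gamma$.

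Next consider one arc started from $\pi^*\otimes\gamma$. The Hamiltonian trajectory
$$\vartheta_t=\theta+tp-\int_0^t(t-s)\nabla U(\vartheta_s)\,ds$$
has law $\pi^*$ at every time. For $s\le\eta$, the point $\vartheta_s$ and all evaluation points in $\Delta U$ lie within $C\eta\sqrt d$ of $\theta$ in $L^2$. Since $\Delta U/\eta$ is an average of gradients at the evaluation points, the arc is within $C\eta^3\sqrt d$ of $\vartheta_t$.

Each point of the arc is a $C$-Lipschitz function of $(\theta,p)$. Hence all marginals of the actual output are within $C\eta^3\sqrt d\le\varepsilon$ of $\pi^*$. Finally, the iterates have $L^2$ norm $O(\sqrt d)$, so $\|\Delta U\|_2\le C\eta\sqrt d$ at every step. This gives (9) and the speed bound in (1). ∎

#### 4.4.3 Proof of part (b)

First consider the ideal process, in which reflections occur at the exact rate $\langle F(u),v\rangle_+$. This is the boomerang process. It is nonexplosive and preserves $\mu\otimes\gamma$; see [14], or [8, Proposition 3.1] with reference point $y$. By Section 4.4.1, every marginal of the ideal curve is exactly $\pi^*$. Its speed before rescaling is $\frac\pi2|v|$, with $v\sim\gamma$.

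At any fixed angle, $\tilde p=u+\sigma g$ is standard Gaussian, and
$$|F(u)|=\sigma|\nabla U(y)-\nabla U(y-\sigma\tilde p)|\le\delta|\tilde p| .$$
Without reflections we would have $u_\pi=-u_0$. A reflection changes $v$ by $2\langle F,v\rangle_+/|F|$ in norm, and the rotation is a linear isometry. Therefore
$$\mathbb E|u_\pi+u_0|\le\pi\,\mathbb E\frac{2\langle F,v\rangle_+^2}{|F|}=\pi\,\mathbb E|F|\le\pi\delta\sqrt d .$$
Since $p'-p=-(u_\pi+u_0)-\eta g$, condition (9) holds for the ideal process.

We now couple Algorithm 2 with the ideal process. They agree until the latter makes a reflection at the excess rate $(\langle F,v\rangle-\Lambda)_+$, or until the Poisson budget runs out. Because $\delta\sqrt d\le1$, the variable $|\langle F,v\rangle|$ is stochastically dominated by $|\zeta||\tilde p|/\sqrt d$ with $\zeta\sim N(0,1)$. This variable has an exponential tail with universal constants. The probability of disagreement is thus at most
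$$CKe^{-\Lambda/C}+e^{-\pi\Lambda K/3}\le(\varepsilon/d)^8,$$
provided the constant in $\Lambda$ is large enough. This proves the total variation bound and preserves the displacement condition.

Rotations and reflections both preserve $|u|^2+|v|^2$. In either process, therefore,
$$|(\theta',p')|\le(1+C\eta)|(\theta,p)|+C|v_0| .$$
All positions and speeds consequently have $L^4$ norm at most $CK\sqrt d\le Cd$. By Hölder's inequality, the event of disagreement contributes at most $Cd(\varepsilon/d)^2\le\varepsilon$ in $L^2$. The Wasserstein bound and the speed bound follow. The algorithm makes at most $K+\lceil2\pi\Lambda K\rceil$ queries. ∎

## 5 Discussion

We have determined the cost of moving in equilibrium when the dynamics may be chosen freely. At constant Wasserstein accuracy, the exponent $1/4$ of [1] can be lowered to $1/6$ with gradients alone. No lift, and no fixed order of smoothness in the sense of [1], lowers it further under point queries.

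The lower bounds concern trajectories, and they do not constrain an algorithm that is accurate only at isolated times. Comparison with [10] shows that this distinction has a polynomial price. Any sampler that beats our bounds under point queries must do without an accurate ballistic interpolation of its iterates.

Two questions remain open. For line queries, the optimal exponent at constant accuracy lies between $1/8$ and $1/6$, and we have not determined it. That bound also does not address algorithms that read an explicit ridge representation of $U$. Second, we have fixed the condition number, and the optimal joint dependence on dimension and conditioning is not settled here.

## Appendix A. Auxiliary results for Theorem 1

### A.1 Proof of Lemma 1

The spectral measure of $G$ is standard Gaussian. Consider the process $\nabla^kG(v)[e_1,\dots,e_k]$, indexed by $|v|\le d$ and unit vectors $e_i$. It has variance at most $C$, and it is $C$-Lipschitz in $L^2$ as a function of its index. The index set has covering numbers at most $(Cd/\epsilon)^{(k+1)(d+1)}$, so Dudley's inequality bounds the expected supremum by $C\sqrt{d\lambda}$. By Markov's inequality, the event
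$$\mathcal E=\big\{\|\nabla^kG(v)\|\le\lambda\sqrt d\ \text{ for all }|v|\le d,\ 1\le k\le\alpha\big\}$$
has probability $1-o(1)$.

On $S$ we have $|\Phi|\le d$ and $\|\nabla^j\varsigma\|\le4\rho^{-j}$ for $j\ge1$. For $1\le j\le\alpha$, the $j$th derivative of $(\varsigma/4)^n$ has norm at most $Cn^\alpha2^{-n}\rho^{-j}$. Since $2^{-n}\le1/d$ and $\rho/\ell\ge d^{-1/2}$, it follows that
$$\|\nabla^j\Phi\|\le2(\rho/\ell)\rho^{-j}.$$
As $\rho\le\ell$, the chain rule gives, on $\mathcal E$ and for $1\le k\le\alpha$,
$$\|\nabla^k(W/b)\|\le C\,\frac ab\,\lambda\sqrt d\;\frac\rho\ell\,\rho^{-k}=C\rho^{-k}\qquad\text{on }S .$$
Write $V=b\,\chi(\varsigma)\,\psi(W/b)$ with $\psi(s)=s\chi(s)$. Then $\|\nabla^kV\|\le Cb\rho^{-k}\le\frac14\rho^{2-k}$ everywhere. Since $V$ vanishes near the origin, both claims follow. ∎

### A.2 Proof of Lemma 2

Let $Z=\int e^{-V}d\gamma$ and $Y=\int e^{-W-a^2/2}d\gamma$. Relative to $\mathrm{Law}(G)\otimes\gamma$, the density of $\mathbb P$ is $e^{-V(\theta^\circ)}/Z$. By the Cameron–Martin formula, the density of $\mathbb Q$ is $e^{-W(\theta^\circ)-a^2/2}$.

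We have $\mathbb EY=1$. For independent $x,x'\sim\gamma$, the event $|x-x'|^2\le d$ has probability at most $e^{-d/16}$. Off this event, $k_{\Phi(x)}(\Phi(x'))\le e^{-\omega^2/2}$. Hence, by (5),
$$\mathbb EY^2=\mathbb E\exp\big(a^2k_{\Phi(x)}(\Phi(x'))\big)\le\exp\big(a^2e^{-\omega^2/2}\big)+e^{a^2-d/16}=1+o(1).$$
Thus $Y\to1$ in $L^2$. The $\mathbb Q$-marginal of $G$ has density $Y$, so $Y\to1$ in $\mathbb Q$-probability as well.

Under $\mathbb Q$, we have $W(\theta^\circ)\sim N(-a^2,a^2)$, and $\varsigma(\theta^\circ)$ has mean zero and variance $2/\rho^2$. By (5), with $\mathbb Q$-probability $1-o(1)$ both cutoffs equal one and
$$V(\theta^\circ)=W(\theta^\circ)\le-\tfrac34a^2 .$$
The bound $e^{-V}\le1+e^{-W}$ gives $Z\le1+e^{a^2/2}Y$. On the event just described, therefore,
$$\frac{d\mathbb P}{d\mathbb Q}=\frac{e^{a^2/2}}Z\ge\frac1{Y+e^{-a^2/2}} .$$
The right side tends to one in $\mathbb Q$-probability. Hence $\mathrm{TV}(\mathbb P,\mathbb Q)=\mathbb E_{\mathbb Q}(1-d\mathbb P/d\mathbb Q)_+=o(1)$. The bound on $V(\theta^\circ)$ then transfers from $\mathbb Q$ to $\mathbb P$. ∎

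### A.3 Proof of Lemma 3

Let $v=\Phi(y)$. We construct an element of $\mathcal H$ that is close to $k_v$ and invisible to all queries.

We use the Bargmann–Fock description of $\mathcal H$ [16]. Let $Z$ be a standard complex Gaussian vector in $\mathbb C^{d+1}$, normalized by $\mathbb E|Z_i|^2=1$. For every real polynomial $f$, the function
$$v+z\mapsto e^{-|z|^2/2}f(z)$$
belongs to $\mathcal H$ and has norm $\|f(Z)\|_2$. Indeed, expanding the kernel in a power series shows that the monomials $z^\nu/\sqrt{\nu!}$ give an orthonormal basis. The function $k_v$ corresponds to $f=1$. We write $z=(z',z_{d+1})$.

**One polynomial for each query.** Fix a query, and let $r\ell$ be the distance from $y$ to its nearest anchor. The hypothesis gives $r\ge\lambda^3/2$. We claim that there are a real polynomial $w$ and a real orthogonal projection $P$ of rank at most two such that
$$w(\Phi(x)-v)=1\ \text{ for every queried }x,\qquad |w(z)|\le\tfrac12e^{24n|Pz|/r}\ \text{ for all }z\in\mathbb C^{d+1}. \tag{11}$$
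Let $y'$ be the point of the queried set nearest to $y$. Below we write $s=|Pz|/r$, and we use the inequality $t\le\frac12e^{2t}$.

*Case 1: $|y'-y|\ge r\ell/2$.* This includes every point query. Take
$$w(z)=\frac{\ell\,(y'-y)^{\mathsf T}z'}{|y'-y|^2},$$
and let $P$ project onto $(y'-y,0)$. Then $w=1$ on the required set, and $|w(z)|\le2s\le\frac12e^{4s}$.

*Case 2: $|y'-y|<r\ell/2$.* The query is then a line $x(t)=x_0+te$, so $q=2$ and $\rho\sqrt d=\ell^2$. The last coordinate of $\Phi(x(t))$ is the real polynomial
$$Q(t)=\Big(\frac{(t-t_+)(t-t_-)}{4\ell^2}\Big)^n .$$
Write $y'=x(t_0)$, where $t_0=e^{\mathsf T}y$. By the triangle inequality, $|t_0-t_\pm|\ge|t_0-\operatorname{Re}t_\pm|\ge r\ell/2$. Hence $|Q(t_0)|\ge(r^2/16)^n\ge r$. Since $y\in S$, we also have $|v_{d+1}|\le1$. Take
$$w(z)=\frac{z_{d+1}+Q(t_0)-Q(t_0+\ell\,e^{\mathsf T}z')}{Q(t_0)-v_{d+1}},$$
and let $P$ project onto the span of $(e,0)$ and the last coordinate axis.

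At $z=\Phi(x(t))-v$ we have $t_0+\ell e^{\mathsf T}z'=t$ and $z_{d+1}=Q(t)-v_{d+1}$, so $w(z)=1$. For general $z$, the factorization of $Q$ gives
$$\Big|\frac{Q(t_0+\ell e^{\mathsf T}z')}{Q(t_0)}-1\Big|\le(1+2s)^{2n}-1\le4ns\,e^{4ns}.$$
The denominator of $w$ has modulus at least $|Q(t_0)|/2$. Therefore
$$|w(z)|\le2s+8ns\,e^{4ns}\le10ns\,e^{4ns}\le\tfrac12e^{24ns},$$
which proves (11).

**Combining the queries.** Form a list $h_1,\dots,h_M$ containing $\alpha+1$ copies of $w^{3n}$ for each query. Then $M\le d$, and
$$|h_j(z)|\le d^{-3}e^{t_j|P_jz|},\qquad t_j=72n^2/r_j .$$
The hypothesis of the lemma gives $\sum_jt_j^2\le Cn^4\lambda^{-6}\le1$.

For a nonempty set $J$ of indices, let $t_J=\sum_{j\in J}t_j$, so that $t_J^2\le|J|$. By convexity and the inequality $2t_Jx\le2t_J^2+x^2/2$,
$$\mathbb E\exp\Big(2\sum_{j\in J}t_j|P_jZ|\Big)\le\max_{j\in J}\mathbb Ee^{2t_J|P_jZ|}\le e^{2|J|}\max_{j\in J}\mathbb Ee^{|P_jZ|^2/2}\le4e^{2|J|}.$$
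Thus $\|\prod_{j\in J}h_j(Z)\|_2\le2(3/d^3)^{|J|}$. Expanding the product $f=\prod_j(1-h_j)$, we obtain
$$\|f(Z)-1\|_2\le2\big((1+3/d^3)^M-1\big)\le1/d .$$

Let $\tilde f\in\mathcal H$ correspond to $f$. By (11), $\tilde f$ and its derivatives through order $\alpha$ vanish on the $\Phi$-image of every queried set. Hence $\Pi_N\tilde f=0$, and
$$\|\Pi_Nk_v\|_{\mathcal H}=\|\Pi_N(k_v-\tilde f)\|_{\mathcal H}\le1/d .\qquad∎$$

## Appendix B. Auxiliary results for Theorem 2

### B.1 The quadrature rule

Let $M=\lceil\log_2(10/\delta)\rceil$. Cut $[-1,1]$ at the points $\pm(1-2^{-i})$ for $0\le i\le M$. On each piece use the $M$-point Gauss–Legendre rule, which has positive weights and is exact in degrees below $2M$.

The two end pieces contribute at most $4\cdot2^{-M}$ to the error in (4). For any other piece, the disc about its midpoint with radius three times its half-length lies in the unit disc. By Cauchy's estimates, $s^k$ is within $\frac32\,9^{-M}$ of a polynomial of degree below $2M$ on that piece, uniformly in $k$. These pieces contribute at most $6\cdot9^{-M}$ in total. Hence (4) holds with $2M(M+1)$ nodes.

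### B.2 Proof of Lemma 4

For $|s|\le1$, let
$$P_sF(z)=\mathbb EF\big(sz+\sqrt{1-s^2}\,\xi\big),\qquad\xi\sim\gamma .$$
This function is $\delta$-Lipschitz, and $P_s$ multiplies Hermite polynomials of degree $k$ by $s^k$.

Clearly $\|F\|_{L^2(\gamma)}\le m$. For $u\sim\mu$, integration by parts and convexity give
$$\|u\|_2^2=d-\mathbb E\langle u,F(u)\rangle\le d+|F(0)|\,\|u\|_2 .$$
Hence $\|u\|_2\le\sqrt d+|F(0)|$ and $\|F\|_{L^2(\mu)}\le2m$. The Gaussian log-Sobolev inequality [18] then yields $\mathrm{KL}(\mu\|\gamma)\le\frac12\|F\|_{L^2(\mu)}^2\le2m^2$.

We use two further facts.

**(i)** Suppose that a pair $(Y,X)$ has relative entropy at most $H$ with respect to a pair of standard Gaussian vectors with correlation $s\in(-1,1)$. Then
$$\big\|\mathbb E[F(Y)\mid X]-P_sF(X)\big\|_2\le\delta\sqrt{2(1-s^2)H}.$$
To see this, compare the conditional law of $Y$ with $N(sX,(1-s^2)I)$ using Talagrand's inequality $\mathcal W_2^2\le2(1-s^2)\mathrm{KL}$ [18]. Then average over $X$ and use the chain rule for relative entropy.

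**(ii)** Let $(\nu_t)_{0\le t\le w}$ be a weakly continuous curve of probability measures solving $\partial_t\nu_t+\operatorname{div}(\nu_tv_t)=0$, with $\|v_t\|_{L^2(\nu_t)}\le A$. Let $f_t$ be $\delta$-Lipschitz fields with $\|v_t-f_t\|_{L^2(\nu_t)}\le A'$. Then, for $X_0\sim\nu_0$,
$$\mathcal W_2\Big(\nu_w,\ \mathrm{Law}\Big(X_0+\int_0^wf_t(X_0)\,dt\Big)\Big)\le wA'+w^2\delta A .$$
Indeed, the superposition principle [17, Theorem 8.2.1] provides a random curve with $X_t\sim\nu_t$ and $\dot X_t=v_t(X_t)$. Along this curve, $\|v_t(X_t)-f_t(X_0)\|_2\le A'+\delta tA$.

**Step 1: an approximate transport to $\mu$.** Let $Y\sim\mu$ and $Z\sim\gamma$ be independent, and put $X_s=sY+\sqrt{1-s^2}\,Z$. For a test function $h$, integration by parts in $Y$ and in $Z$ gives
$$\frac d{ds}\mathbb Eh(X_s)=-\mathbb E\langle\nabla h(X_s),F(Y)\rangle .$$
The laws of $X_s$ therefore have velocity $-\mathbb E[F(Y)\mid X_s]$. The pair $(Y,X_s)$ satisfies (i) with $H=2m^2$. Applying (ii) with $f_s=-P_sF$, we obtain
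$$\mathcal W_2\big(\mu,\mathrm{Law}(Z-f(Z))\big)\le4\delta m,\qquad f:=\int_0^1P_sF\,ds. \tag{12}$$
Couple $u$ with a standard Gaussian $Z$ according to (12), independently of the $\xi_j$. Then $\|u-Z\|_2\le5m$. Writing $Y_j=s_jZ+c_j\xi_j$, we see that $u'$ is within $C\delta m$ in $L^2$ of
$$-Z+f(Z)-\sum_jw_jF(Y_j). \tag{13}$$

**Step 2: removing the noise.** Given $Y_j$, the vector $Z$ has law $N(s_jY_j,c_j^2I)$. The pair $(Y_j,Z+tF(Y_j))$ therefore satisfies (i) with $H=t^2m^2/(2c_j^2)$. The factor $c_j$ cancels, and the bound in (i) equals $\delta tm$.

The laws of $Z+tF(Y_j)$ have velocity $\mathbb E[F(Y_j)\mid Z+tF(Y_j)]$. Applying (ii) on $0\le t\le w_j$ gives
$$\mathcal W_2\big(\mathrm{Law}(Z+w_jF(Y_j)),\ \mathrm{Law}(Z+w_jP_{s_j}F(Z))\big)\le2w_j^2\delta m. \tag{14}$$

We replace $F(Y_j)$ by $P_{s_j}F(Z)$ in (13), one index at a time. Condition on the other $\xi_i$. Before and after the replacement, the vector has the form
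$$-(Z+w_jD)+\Gamma(Z),$$
where $\Gamma$ is a fixed $3\delta$-Lipschitz map and $D$ is $F(Y_j)$ or $P_{s_j}F(Z)$. This vector is within $3\delta w_jm$ in $L^2$ of the image of $Z+w_jD$ under the $4$-Lipschitz map $x\mapsto-x+\Gamma(x)$. By (14), the replacement changes the law by at most $Cw_j\delta m$ in $\mathcal W_2$. The total change is at most $C\delta m$.

**Step 3: reflection.** By (4) and the Hermite expansion, $\sum_jw_jP_{s_j}F$ is within $\delta m$ in $L^2(\gamma)$ of the function
$$z\mapsto\int_{-1}^1P_sF(z)\,ds=f(z)+f(-z).$$
Hence the law of $u'$ is within $C\delta m$ of the law of $-Z-f(-Z)$. Since $-Z\sim\gamma$, the latter is within $4\delta m$ of $\mu$ by (12). ∎
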